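# Certified Training Is NP-Hard Even When Small Certified Networks Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

Interval-certified ReLU networks are universal approximators, but it has remained open whether good ones can be found efficiently when they exist. We prove that this is NP-hard, even under conditions that are very favorable to the learner. The learner is promised that a polynomial-size network has 100% interval-certified accuracy, and it is handed a perfectly robust network. It may return a network of any depth, with any weights and of any polynomial size. It may also replace interval analysis by linear programming relaxations, multi-neuron constraints and branch and bound. Reaching 51% certified accuracy is still NP-hard. Consequently, for these verifiers, efficient certified learning is possible if and only if NP ⊆ BPP. The main tool is a lifting theorem for linear programs that handles exponentially large alphabets and satisfies constraints exactly.

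## 1 Introduction

Certified training searches for a network whose robustness a verifier can prove (Wong & Kolter, 2018; Mirman et al., 2018; Gowal et al., 2018). The resulting networks remain far less accurate than standard ones. Baader et al. (2020) showed that expressivity is not the obstacle: every continuous function can be approximated by a ReLU network on which interval analysis is almost exact. They concluded that a failure of certified training must come from insufficient capacity or from the optimizer, and they left open how hard the optimization problem is.

We settle this question in the worst case. We assume that capacity is sufficient and allow three standard remedies at once: a much larger network, a much stronger verifier, and a robust teacher.

We model the verifier by *LP certificates* (Section 3). A certificate of order $\kappa$ may use the convex hull of any $\kappa$ neurons, tighten intermediate bounds repeatedly, and branch. Its cost bounds the size of the network, the number of quantities being bounded and the number of steps.

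**Theorem 1.1 (Hardness of Certified Training).** There is a polynomial-time algorithm that maps a 3-CNF formula $\varphi$ with $n$ variables, $n$ sufficiently large, to a ReLU network $g_{\rm rob}$ and a sampler for a balanced binary classification task on $\{0,1,2,3\}^d$, such that the following hold at $\ell_\infty$ radius 1.

1. The network $g_{\rm rob}$ has robust accuracy 1.
2. If $\varphi$ is satisfiable, some ReLU network described by $\mathrm{poly}(n)$ bits has interval-certified accuracy 1.
3. If $\varphi$ is unsatisfiable, every ReLU network, of any depth and with arbitrary real weights, has certified accuracy at most $\frac12+\frac1n$ under LP certificates of order at most $n$ and cost at most $2^n$.

Here $d=\mathrm{poly}(n)$, so the cost bound is $2^{d^{\Omega(1)}}$. Rescaling gives the same result on $[0,1]^d$ at any fixed rational radius up to $1/3$, such as $8/255$.

**Consequences for training.** A *certified learner* for a verifier $V$ receives samples from a task on $\{0,1,2,3\}^d$, a network of robust accuracy 1, and a number $L$ in unary. It is promised that some $L$-bit network has interval-certified accuracy 1. With probability at least $2/3$, it must output a network with $V$-certified accuracy at least $0.51$.

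**Corollary 1.2.** Let $V$ be a polynomial-time LP-based verifier that accepts whenever interval analysis does. A polynomial-time certified learner for $V$ exists if and only if NP ⊆ BPP.

On a finite training set of $M$ points, one bump per point gives a certified network with $O(Md)$ weights. Doing substantially better than this memorization is hard.

**Corollary 1.3.** Fix such a $V$ and $0<\gamma<1/2$. Given $M$ labelled points in dimension $d\le M^\gamma$ and a network that is robust on all of them, it is NP-hard under randomized reductions to distinguish two cases:

- interval analysis certifies all the points for some network of at most $M^\gamma$ bits;
- $V$ certifies at most 51% of the points for every network of at most $M^{1-\gamma}$ bits.

Thus it is hard even to tell whether capacity or the optimizer caused a failure.

**Scope of the result.** The tasks are artificial, and the polynomials are large and not optimized. We do not cover semidefinite relaxations, general cutting planes whose directions depend on the input, or randomized smoothing.

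## 2 Related work

Wang et al. (2022) extended interval universal approximation to other activations. They also showed that constructing an approximator for *all* boxes is hard, because it would reveal the range of a given network. That argument does not promise that a small certified network exists. Mirman et al. (2022), Baader et al. (2024) and Mao et al. (2026) study which functions can be analyzed exactly by interval, single-neuron and multi-neuron relaxations. Salman et al. (2019) study the precision of relaxations on a given network. To our knowledge, Theorem 1.1 is the first NP-hardness result for finding an LP-certifiable network under the promise that a small one exists.

**Hardness Results for Learning.** Training a fixed small architecture is NP-hard (Blum & Rivest, 1992). Hardness for arbitrary polynomial over-parameterization usually rests on average-case assumptions (Kearns & Valiant, 1994), and there are barriers to removing them (Applebaum et al., 2008). Hirahara (2022) obtained NP-hardness for learning programs with a subpolynomial size gap. Bubeck et al. (2019) give tasks on which robust classifiers are hard to learn, whereas in our tasks a robust classifier is given.

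The closest work is by Cavalar et al. (2026). They lift the reduction of Atserias & Müller (2020) to show, under the randomized exponential-time hypothesis, that learning monotone formulas by monotone circuits takes time $d^{\Omega(\log d)}$. We follow the same overall plan. Monotone circuits, however, only capture interval-style reasoning. Linear programs are superpolynomially stronger (Oliveira & Pudlák, 2019).

**Lifting Theorems.** Garg et al. (2018) lift resolution width to monotone circuit size. Göös et al. (2020) extend this to large blocks of variables, using a multi-party model that does not yield circuit lower bounds. Chan et al. (2016) and Kothari et al. (2017) lift to linear programs, and Kothari & Lin (2026) to semidefinite programs. These arguments leave a small error. A verifier can amplify any such error with large multipliers, a phenomenon studied by Hrubeš (2020). Sheshadri (2026) gives lower bounds for the related Lovász–Schrijver proof system. We need both large blocks and zero error. Further borrowed ideas are credited where they are used.

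## 3 Background

**Networks and Robustness.** Let $R(t)=\max(t,0)$. A ReLU network on input $\xi\in\mathbb R^d$ has neurons $h_j=R(z_j)$, where $z_j$ is affine in $\xi,h_1,\dots,h_{j-1}$. Its output $g$ is affine in the *trace* $(\xi,h)$, and its *size* is the length of the trace. It is robust at a positive example if $g>0$ on the box of radius 1 around it, and at a negative example if $g<0$ there. Interval analysis bounds each affine form from the intervals of its arguments and maps $[l,u]$ to $[R(l),R(u)]$.

**Verifying Networks with LP Certificates.** A *template* $\mathcal T$ is a finite set of affine forms in the trace that contains $\pm\xi_e$, $\pm z_j$, $\pm h_j$, $z_j-h_j$ and $\pm g$. It may depend on the network and the task, but not on the box. A *state* is a list of upper bounds $\beta:\mathcal T\to[-\infty,\infty]$. Define

$$Q(\beta)=\{(\xi,h): h_j\ge0,\ h_j\ge z_j\ \text{for all } j,\ \ f\le\beta(f)\ \text{for all } f\in\mathcal T\},$$

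$$Q_\kappa(\beta)=\bigcap_{|J|\le\kappa}\operatorname{conv}\{(\xi,h)\in Q(\beta): h_j=R(z_j)\text{ for all }j\in J\}.$$

An *LP certificate of order $\kappa$* for a positive example is a tree of states. The root holds the faces of the box and is $+\infty$ elsewhere. There are two kinds of inner node.

- A *bounding node* has one child, with state $\beta'(f)=\sup_{Q_\kappa(\beta)}f$ for all $f\in\mathcal T$.
- A *branching node* has two children. They add the bounds $z_j\le0$ and $z_j\ge0$ respectively, or the bounds $\xi_e\le c$ and $\xi_e\ge c$ for any real $c$.

Every leaf must have $\beta(-g)<0$. For a negative example we require $\beta(g)<0$ instead. The tree may depend on the box arbitrarily. The *cost* is the maximum of the network size, $|\mathcal T|$ and the number of nodes. Certificates are sound, because $Q_\kappa(\beta)$ contains every true trace that obeys $\beta$.

Order 1 contains the triangle relaxation with optimal intermediate LP bounds. It therefore dominates interval analysis, CROWN (Zhang et al., 2018) and DeepPoly (Singh et al., 2019). With branching it dominates β-CROWN (Wang et al., 2021). Order $\kappa$, with all $\{0,\pm1\}$-combinations of $\kappa$ pre-activations in the template, dominates the octahedral multi-neuron constraints of PRIMA (Müller et al., 2022).

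We call a deterministic verifier *LP-based* if every network of description length $L\ge d$ has a template for which each accepted box has a certificate of order $\mathrm{polylog}\,L$ and cost $2^{\mathrm{polylog}\,L}$.

## 4 Proving Hardness of Certified Training

We first build a constraint system which claims that the binary tree of all assignments fits into $k=\mathrm{poly}(n)$ slots per level, and that every leaf falsifies $\varphi$. A satisfying assignment refutes the claim by following one branch. This idea is due to Atserias & Müller (2020); see also de Rezende et al. (2021). A linear program might instead refute it by counting, since there are too few slots. We prevent this by routing each edge of the tree through a wide grid.

Throughout, $n$ is large, $\varphi$ has distinct clauses $C_1,\dots,C_{n'}$, and

$$D=2n^9,\qquad k=28D^2,\qquad T_0=(D+1)k^2,\qquad T=T_0+k.$$

**Definition 4.1 (constraint system).** The *variables* are labels and bits. Each slot $v=(i,p)$, with $0\le i\le n$ and $p\in\mathbb Z_k$, has a *label* $\lambda_v\in\mathbb Z^n$. For $i<n$ and $c\in\{0,1\}$, the pair $(v,c)$ has its own *grid* of bits $u_{\tau,p'}$, with $0\le\tau\le T$ and $p'\in\mathbb Z_k$. The constraints are as follows.

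- **(C1)** In each grid, $u_{0,0}=1$, and $u_{\tau,p'}\Rightarrow u_{\tau+1,p'-1}\vee u_{\tau+1,p'}\vee u_{\tau+1,p'+1}$ for $\tau<T$.
- **(C2)** In the grid of $(v,c)$, with $v'=(i+1,p')$, we have $u_{T,p'}\Rightarrow\lambda_{v',j}=\lambda_{v,j}$ for each $j\le i$, and $u_{T,p'}\Rightarrow\lambda_{v',i+1}=c$.
- **(C3)** Each slot $v$ at level $n$ has $\lambda_{v,j}\in\{0,1\}$ for each $j$. It also has bits $o_1,\dots,o_{n'+1}$, with $o_1=1$, $o_{n'+1}=0$, and $o_l\wedge\neg o_{l+1}\Rightarrow(\lambda_v\text{ falsifies }C_l)$.
- **(C4)** Further bits sit on the edges of the torus $\mathbb Z_{D+1}^2$. The four bits at each vertex have even parity, except at one vertex, where they have odd parity.

Each constraint reads at most five scalars. The Tseitin system (C4) is inconsistent on its own and is used only to obtain $g_{\rm rob}$. Let $N=\mathrm{poly}(n)$ be the number of variables, counting each label once, and let $m=N^6$.

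**Definition 4.2 (task).** A *table* $y\in Y$ has $m$ *cells* $y_{v,1},\dots,y_{v,m}$ for each variable $v$. Cells lie in $\{0,1\}$ for bits and in $\{0,\dots,n\}^n$ for labels.

A *placement* $x\in X$ chooses $x_v=(r_v,a_v)$ for each variable $v$. Here $r_v\in[m]$, the offset $a_v$ lies in $\{0,\dots,n-1\}^n$ for labels, and $a_v=0$ for bits. The placement reads variable $v$ from the table as $y_{v,r_v}-a_v$.

A *pattern* is an assignment to at most five scalar entries of a table. Let $d=\mathrm{poly}(n)$ be the number of patterns. A placement *forbids* a pattern if the pattern assigns exactly the entries read by some constraint and violates that constraint. For each pattern $e$, put

$$\xi^+(x)_e=\begin{cases}3&x\text{ forbids }e,\\1&\text{otherwise,}\end{cases}\qquad \xi^-(y)_e=\begin{cases}0&y\text{ matches }e,\\2&\text{otherwise.}\end{cases}$$

With probability $\frac12$ each, the task outputs the positive example $\xi^+(x)$ for uniform $x$, or the negative example $\xi^-(y)$ for uniform $y$.

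This adapts the encoding of Göös et al. (2019). The offsets are what allow polynomially many cells to hide exponentially many possible labels.

We write $\operatorname{clip}(t)=1-R(1-R(t))$. Interval analysis is exact on this function.

**Lemma 4.3.** A network $g_{\rm rob}$ of robust accuracy 1 can be constructed in polynomial time.

*Proof.* Given a set of patterns, call a parity equation on four bit cells *present* if the set contains all patterns on these cells that violate it. Let $H=1$ if the present equations are inconsistent, and $H=0$ otherwise. Gaussian elimination gives a polynomial-size circuit for $H$, and hence a ReLU network that is exact on Boolean inputs. By (C4), $H=1$ on any set that contains all patterns forbidden by some $x$. Also, $H=0$ on any set that contains no pattern matched by some $y$.

For $i=0,\dots,2d$, apply $t\mapsto\operatorname{clip}((2d+1)(t-1)-i)$ to every input coordinate, then apply the network for $H$, and clip the result. The first map sends $t\le1$ to 0 and $t\ge2$ to 1. Each coordinate is fractional in at most one copy, so at least $d+1$ copies receive Boolean inputs. These copies output 1 on positive boxes and 0 on negative boxes. Let $g_{\rm rob}$ be the sum of all copies minus $d+\frac12$. ∎

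**Lemma 4.4.** If $\varphi$ is satisfiable, a network of $\mathrm{poly}(n)$ bits has interval-certified accuracy 1.

*Proof.* Let $\alpha$ satisfy $\varphi$. A *register* is either a scalar entry of the table or a partial sum $\sum_{j'\le j}(1-2\alpha_{j'})y_{v,r,j'}$ of a label cell, with $0\le j\le n$. There are polynomially many registers, each with polynomially many values. Given a set of patterns, we mark assignments to at most seven registers by the following rules.

- The given patterns are marked, as are assignments attained by no table.
- Extensions of marked assignments are marked.
- An assignment is marked if, for some further register, all its extensions to that register are marked.

Iterating the rules gives a polynomial-size monotone circuit that decides whether the empty assignment is marked. If a table matches no given pattern, it matches no marked assignment, and the circuit outputs 0.

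Now suppose that all patterns forbidden by $x$ are given. Call a statement about registers *derived* if all assignments that falsify it are marked. Every constraint, as read by $x$, is derived. If derived statements imply another statement on all tables, and together they all mention at most seven registers, then the rules derive that statement too.

The quantity

$$\Delta_{v,j}=\sum_{j'\le j}(1-2\alpha_{j'})(\lambda_{v,j'}-\alpha_{j'})$$

is a register plus a constant that depends on $x$. We derive $\Delta_{v,i}\neq0$ for every slot $v$ at level $i$, by downward induction on $i$.

At level $n$, (C3) makes each summand nonnegative. Adding one summand at a time derives $\Delta_{v,j}\ge0$ for all $j$, and then $\lambda_{v,j}\ne\alpha_j\Rightarrow\Delta_{v,n}\ge1$. Since $\alpha$ satisfies each clause, we next derive $\Delta_{v,n}=0\Rightarrow o_l$ for $l=1,\dots,n'+1$. This gives $\Delta_{v,n}\ne0$.

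At level $i<n$, use the grid of $(v,\alpha_{i+1})$. Applying (C2) one coordinate at a time derives $u_{T,p'}\Rightarrow\Delta_{v',i+1}=\Delta_{v,i}$. Each step uses at most one bit, two entries and four partial sums. By induction we obtain $u_{T,p'}\Rightarrow\Delta_{v,i}\ne0$. Constraint (C1) carries this implication back through the grid to $u_{0,0}$, which gives $\Delta_{v,i}\ne0$.

Since $\Delta_{v,0}=0$ on every table, the empty assignment is marked.

Finally, feed the circuit the values $\operatorname{clip}(\xi_e-1)$. Implement an OR by $\operatorname{clip}(\sum t_i)$ and an AND of $l$ inputs by $\operatorname{clip}(\sum t_i-l+1)$. On a positive box, forbidden patterns have interval $[1,1]$, and hence so does the output. On a negative box, matched patterns have interval $[0,0]$, and hence so does the output. Subtracting $\frac12$ completes the network. ∎

For the next three statements, **assume that $\varphi$ is unsatisfiable**. An assignment to variables gives labels values in $\{0,1\}^n$. The first lemma provides a signed model of the constraints that is locally nonnegative on average.

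**Lemma 4.5 (signed model).** There is a random variable $\sigma$ that determines values $\lambda(\sigma)$ for all labels and a linear functional $\mu_\sigma$ on polynomials of degree at most $D$ in the bits, with $\mu_\sigma(1)=1$, such that the following holds.

Let $\rho$ assign at most $D$ variables. Let $\mu_\sigma(\rho)$ be the value of $\mu_\sigma$ on the indicator of the bit part of $\rho$ if $\lambda(\sigma)$ agrees with $\rho$, and 0 otherwise. Put $\mu(\rho)=\mathbb E_\sigma\mu_\sigma(\rho)$. Then:

- **(a)** If $\rho$ violates a constraint, then $\mu_\sigma(\rho)=0$ for every $\sigma$.
- **(b)** $\mathbb E_\sigma|\mu_\sigma(\rho)|\le5\mu(\rho)$.

The proof is in Appendix A. In particular, $\mu$ is a probability distribution on the assignments to any fixed set of at most $D$ variables.

We transfer this model to functions of the table using blockwise density (Göös et al., 2016). Probabilities on $X$ and $Y$ are uniform, and $X_J$ is the set of placements of the variables in $J$. A set $Z\subseteq X$ is *dense with kernel $I$* if $|I|\le n^6$, $\Pr[Z]\ge2^{-2n^8}$, all members of $Z$ agree on $I$, and

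$$\Pr_{x\in Z}[x_J=x'_J]\le n^{|J|}/|X_J|\quad\text{for all }J\text{ disjoint from }I\text{ and all }x'_J\in X_J.$$

We use the following fact repeatedly.

> (∗) If $t\le n^6$ and $\Pr[X']\ge n^{-t}$, then $X'$ contains a dense set with a kernel of size at most $t$.

To see this, choose $(I,x'_I)$ to maximize $n^{-|I|}\Pr[X'\mid x_I=x'_I]$, and let $Z=X'\cap\{x_I=x'_I\}$. The maximum is at least $n^{-t}$. Hence $|I|\le t$ and $\Pr[Z]\ge n^{-t}/|X_I|\ge2^{-2n^8}$. Maximality gives the displayed inequality.

A *cylinder* is a subset of $Y$ obtained by fixing some cells. There are at most $2^{n^2t}$ cylinders that fix at most $t$ cells. Given a dense set and an assignment $\rho$ to its kernel, let $P_\rho$ be the cylinder $\{y:y_{v,r_v}=\rho_v+a_v\text{ for all }v\in I\}$.

**Lemma 4.6 (exact lifting).** Let $\mathcal F$ be a set of at most $2^{n^6}$ nonnegative functions on $Y$. There are a weight $\omega:Y\to[0,1]$ with $\Pr[\omega<1]\le2^{-n^8}$ and linear functionals $\Lambda_x$ on $\operatorname{span}\mathcal F$, one for each $x\in X$, such that for all $b\in\mathcal F$:

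- **(a)** $\Lambda_x(b)=0$ if $b$ is supported on the tables that match one pattern forbidden by $x$.
- **(b)** For every dense set $Z$, the average $\mathbb E_{x\in Z}\Lambda_x(b)$ lies between $\frac12$ and $\frac32$ times $\sum_\rho\mu(\rho)\,\mathbb E[\omega b\mid P_\rho]$, where $\rho$ ranges over assignments to the kernel.

This proof is also in Appendix A. Informally, $\Lambda_x$ acts as a distribution on negative examples that lie inside the box of $\xi^+(x)$. No such example exists, but we now show that an LP certificate cannot detect this.

**Theorem 4.7.** Fix a network $g$ and a template $\mathcal T$. Let $X_0$ be the set of $x$ for which $\xi^+(x)$ has an LP certificate of order at most $n$ and cost at most $2^n$. Let $Y_0=\{y:g(\xi^-(y))\le0\}$. Then $\Pr[X_0]<2/n$ or $\Pr[Y_0]<2/n$.

*Proof.* Suppose both probabilities are at least $2/n$. We regard every form $f\in\mathcal T$ as a function on $Y$ by evaluating it at the trace of $\xi^-(y)$. A *literal* is one of the sets $\{z_j>0\}$, $\{z_j\le0\}$, $\{\xi_e=0\}$, $\{\xi_e=2\}$, $\emptyset$ and $Y$. A *region* is an intersection of at most $2n$ literals. There are $2^{O(n^2)}$ regions.

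*Step 1: trimming extreme values.* In the spirit of Garg et al. (2018), we define $Y_0\supseteq Y_1\supseteq\dots\supseteq Y_{2^n}$. For a region $E$, a form $f\in\mathcal T$ and a cylinder $P$ that fixes at most $n^3$ cells, let $\theta(t,E,f,P)$ be the largest real $\theta$ with

$$\Pr[Y_t\cap E\cap P\cap\{f\ge\theta\}]\ge2^{-n^6},$$

or $-\infty$ if there is none. Obtain $Y_{t+1}$ from $Y_t$ by deleting all the sets $E\cap P\cap\{f>\theta(t,E,f,P)\}$. Each deletion removes measure less than $2^{-n^6}$, and there are $2^{O(n^5)}$ deletions in total. Hence $\Pr[Y_{2^n}]\ge1/n$.

*Step 2: choosing the test functions.* Let $\Theta$ consist of all these thresholds and $-\infty$. Let $\mathcal G$ consist of the sets $\{\xi_e=0\}$ and all sets

$$Y_t\cap E\cap\{f\ge\theta\},\qquad Y_t\cap E\cap\{f>\theta\}\qquad(\theta\in\Theta).$$

For $G,G'\in\mathcal G$ and $f\in\mathcal T$, consider the nonnegative functions in $\operatorname{span}\{1_G,1_Gf,1_{G'}\}$. They form a pointed cone of dimension at most three. It is defined by at most five inequalities: two on $G\cap G'$, two on $G\setminus G'$, and one on $G'\setminus G$. It therefore has at most five generators.

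Let $\mathcal F$ consist of all these generators and all indicators $1_G$. Then $|\mathcal F|=2^{O(n^5)}$, so Lemma 4.6 applies. We write $\Lambda_x(G)$ for $\Lambda_x(1_G)$.

Call $x$ *positive* if $\Lambda_x(b)\ge0$ for all $b\in\mathcal F$. By Lemma 4.6(b), the set $\{x:\Lambda_x(b)<0\}$ contains no dense set. By (∗) and a union bound, all but a $(2/n)^{n^6}$ fraction of placements are positive.

*Step 3: finding thresholds.* Call $x$ *tight* for $(t,E,f)$ if some $\theta\in\Theta$ satisfies

$$\Lambda_x(Y_{t+1}\cap E\cap\{f>\theta\})=0,\tag{1}$$

$$\theta=-\infty\quad\text{or}\quad\Lambda_x(Y_t\cap E\cap\{f\ge\theta\})>0.\tag{2}$$

We claim that the positive placements that are not tight have measure less than $n^{-n^3}$. Otherwise they contain a dense set $Z$ with a kernel of size at most $n^3$. Let $\theta$ be the maximum of $\theta(t,E,f,P_\rho)$ over all $\rho$ with $\mu(\rho)>0$.

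By construction, the set in (1) is disjoint from all these cylinders $P_\rho$. Its average value over $Z$ is therefore zero, and by positivity (1) holds for every $x\in Z$. If $\theta>-\infty$, the set in (2) meets one of these cylinders in measure at least $2^{-n^6}>\Pr[\omega<1]$. Its average value over $Z$ is then positive. So some $x\in Z$ is tight, which is a contradiction.

There are $2^{O(n^2)}$ triples $(t,E,f)$. Hence the set $X_1\subseteq X_0$ of placements that are positive and tight for all triples has measure at least $1/n$.

*Step 4: following the certificate.* Fix $x\in X_1$. Call a set *null* if it is contained in some $G'\in\mathcal G$ with $\Lambda_x(G')=0$. Adding a large multiple of $1_{G'}$ and using positivity gives two facts for $G\in\mathcal G$, $f\in\mathcal T$ and $c\in\mathbb R$:

- If $G\cap\{f>c\}$ is null, then $\Lambda_x(1_Gf)\le c\,\Lambda_x(G)$.
- If $G$ is null, then $\Lambda_x(G)=\Lambda_x(1_Gf)=0$.

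When $\Lambda_x(G)>0$, define the point $\pi_G=\Lambda_x(1_G\cdot(\xi,h))/\Lambda_x(G)$ coordinatewise. Say that a state $\beta$ *holds on* $(t,E)$ if $Y_t\cap E\cap\{f>\beta(f)\}$ is null for all $f\in\mathcal T$. We prove the following claim by induction on $M$.

> Suppose a node has a subtree with $M$ nodes and its state holds on $(t,E)$, where $t+M\le2^n$ and $E$ is an intersection of at most $n-\log_2M$ literals. Then $Y_{t+M}\cap E$ is null.

*Leaf.* On $Y_0$ we have $-g\ge0>\beta(-g)$, so $Y_t\cap E$ is null.

*Bounding node.* It suffices to show that the child's state $\beta'$ holds on $(t+1,E)$. Fix $f$ and take $\theta$ from tightness. By (1), it is enough to show $\beta'(f)\ge\theta$, so assume $\theta>-\infty$. Let $G$ be the set in (2). Positivity gives $f(\pi_G)\ge\theta$.

Fix a set $J$ of at most $\kappa\le n$ neurons, and partition $G$ according to their activation pattern. The parts belong to $\mathcal G$. By the second fact, $\pi_G$ is a convex combination of the points $\pi_{G''}$ of the parts $G''$ with $\Lambda_x(G'')>0$. By the first fact, each such point lies in $Q(\beta)$.

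For $j\in J$, one of the equations $h_j=0$ and $h_j=z_j$ holds throughout $G''$, and hence at $\pi_{G''}$. Together with $h_j\ge0$ and $h_j\ge z_j$, this gives $h_j=R(z_j)$ at that point. Thus $\pi_G\in Q_\kappa(\beta)$, and $\beta'(f)\ge\theta$.

*Branching node.* We treat the smaller subtree first, as in Ben-Sasson & Wigderson (2001). Let the subtrees have $M_1\le M_2$ nodes. Since $\xi_e\in\{0,2\}$ on $Y$, there are complementary literals $L_1,L_2$ such that the bound added in child $i$ is true on $L_i$. The first child's state holds on $(t,E\cap L_1)$, and $M_1\le M/2$. By induction, $Y_{t+M_1}\cap E\cap L_1$ is null. The second child's state therefore holds on $(t+M_1,E)$, with no extra literal. Applying the induction hypothesis to that child proves the claim.

Finally, the root state holds on $(0,Y)$. Indeed, the only faces of the box that $\xi^-(y)$ can violate are $\xi_e\ge2$ for forbidden $e$, and the sets $\{\xi_e=0\}$ for such $e$ are null by Lemma 4.6(a). Hence $\Lambda_x(Y_{2^n})=0$ for every $x\in X_1$.

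But $X_1$ has measure at least $1/n$, so it is dense with empty kernel. Lemma 4.6(b) gives

$$\mathbb E_{x\in X_1}\Lambda_x(Y_{2^n})\ge\tfrac12\left(\tfrac1n-2^{-n^8}\right)>0,$$

a contradiction. ∎

*Proof of Theorem 1.1.* Parts 1 and 2 are Lemmas 4.3 and 4.4. For part 3, soundness bounds the certified accuracy by $\frac12(\Pr[X_0]+\Pr[Y_0])$. By Theorem 4.7 this is at most $\frac12+\frac1n$. ∎

*Proof of Corollary 1.2.* Given a learner, run it on the task for $\varphi$ under its polynomial time bound. Estimate the certified accuracy of its output by running $V$ on fresh samples. If $\varphi$ is satisfiable, this accuracy is at least $0.51$ with probability at least $2/3$. Otherwise it is always at most $\frac12+\frac1n$. Repetition puts 3-SAT in BPP.

Conversely, finding an $L$-bit network that is interval-certified on $O(L)$ given samples is an NP search problem. If NP ⊆ BPP, it can be solved efficiently. By a union bound over all $L$-bit networks, with high probability every solution has interval-certified accuracy at least $0.99$ on the task. ∎

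*Proof of Corollary 1.3.* Draw $M=\mathrm{poly}(n)$ samples, where $M^\gamma$ exceeds both $d$ and the description length in Lemma 4.4. If $\varphi$ is satisfiable, the first case holds. Otherwise, by Hoeffding's inequality, each network of at most $M^{1-\gamma}$ bits exceeds 51% on the sample with probability $e^{-\Omega(M)}$. A union bound over these networks gives the second case. ∎

## 5 Conclusion

We proved that certified training is NP-hard even when a small interval-certified network exists and a robust network is given. Polynomial over-parameterization and LP-based verification do not remove the hardness, even at a target accuracy of 51%. Unless NP ⊆ BPP, any efficient training guarantee for these verifiers must therefore use more about the data than the existence of a small certified network. Whether the same holds for semidefinite verifiers is left open.

## A Proofs for the Hardness of Certified Training

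We begin with a single grid. The construction combines randomly shuffled paths, as in Göös et al. (2022), with evaluation at an impossible count, as in Grigoriev (2001).

**Lemma A.1 (one grid).** There are distributions $\nu^p$, $p\in\mathbb Z_k$, on assignments to a grid, and a linear functional $\nu^\emptyset$ on polynomials of degree at most $D$ with $\nu^\emptyset(1)=1$, such that for every assignment $\rho$ to at most $D$ bits:

- **(a)** $\nu^p$ is supported on assignments that satisfy (C1) and whose last row is the indicator of $p$.
- **(b)** $\nu^\emptyset(\rho)=0$ if $\rho$ violates (C1) or sets a bit in the last row to 1.
- **(c)** If $\nu^\emptyset(\rho)<0$ and $B\subseteq\mathbb Z_k$ has size at most $2D$, then $\sum_{p\notin B}\nu^p(\rho)\ge2Dk\,|\nu^\emptyset(\rho)|$.

*Proof.* Put one token at each position of $\mathbb Z_k$. Light token 0 and a uniformly random set of $\ell-1$ other tokens. Divide rows $1,\dots,T_0$ into $D+1$ phases of $k^2$ rows. In each phase, draw an independent uniform permutation and carry it out using at most one adjacent transposition per row. Set a bit to 1 exactly when a lit token occupies its position in its row.

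For $\nu^p$, take $\ell=7D$. In the last $k$ rows, move each lit token one step to the right per row until it reaches $p$, allowing tokens to coincide. This gives (a).

Write $(t)_a=t(t-1)\cdots(t-a+1)$. Given the permutations, an assignment $\rho$ within rows $0,\dots,T_0$ is either impossible, or requires $a$ specified tokens other than token 0 to be lit and $c$ to be dark, where $a+c\le|\rho|$. In the latter case its probability is

$$\frac{(\ell-1)_a\,(k-\ell)_c}{(k-1)_{a+c}}.\tag{3}$$

So for $1\le\ell\le k$, the probability of $\rho$ is given by a unique polynomial $W_\rho(\ell)$ of degree at most $|\rho|$. Define $\nu^\emptyset$ by setting all bits after row $T_0$ to zero, taking the expectation as a polynomial in $\ell$, and evaluating at $\ell=0$.

Any $\rho$ of size at most $D$ misses some phase. Split it into the part $\rho^-$ before that phase and the part $\rho^+$ after it. At the end of the phase, the lit positions form a uniform $\ell$-set that is independent of everything before the phase. The polynomial therefore factors. Its second factor is an average of terms $(\ell)_a(k-\ell)_c/(k)_{a+c}$, with impossible cases contributing zero. At $\ell=0$, such a term is 1 if $a=0$ and is 0 otherwise. Hence

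$$\nu^\emptyset(\rho)=\begin{cases}W_{\rho^-}(0)&\text{if }\rho^+\text{ assigns only zeros,}\\0&\text{otherwise.}\end{cases}\tag{4}$$

A violation within rows $0,\dots,T_0$ has probability zero for every $\ell$. Every other case of (b) sets to 1 a bit in row $T_0$ or later, and that bit belongs to $\rho^+$. This proves (b).

For (c), the expression (3) can be negative at $\ell=0$ only if $a\ge1$. Its absolute value at 0, divided by its value at $7D$, is then

$$\binom{7D-1}{a}^{-1}\frac{(k)_c}{(k-7D)_c}\le\frac1{6D}\cdot\frac43\le\frac1{4D}.$$

Here we used $(k-7D)_c/(k)_c\ge1-7D^2/k=\frac34$. If $\nu^\emptyset(\rho)<0$, averaging and (4) give $W_{\rho^-}(7D)\ge4D|\nu^\emptyset(\rho)|$, and $\rho^+$ assigns only zeros.

Now draw $p$ uniformly and sample from $\nu^p$. The event $\rho^-$ is independent of $p$ and the rows after the missed phase, taken jointly. Each bit in those rows equals 1 with probability at most $7D/k$. Up to row $T_0$ this holds because the lit set is uniform, and afterwards it holds by rotational symmetry. Therefore

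$$\frac1k\sum_{p\notin B}\nu^p(\rho)\ge W_{\rho^-}(7D)\left(1-\frac{7D^2}k-\frac{2D}k\right)\ge2D\,|\nu^\emptyset(\rho)|.\qquad∎$$

**Proof of Lemma 4.5.**

*The torus.* For a vertex $s$, let $U_s$ be the uniform distribution on assignments that violate exactly the equation at $s$. A set of at most $D$ edges misses some row and some column of the torus. Choose $s$ on a missed row. Any two such choices are joined by a path that avoids the edge set, and flipping this path shows that they give the same marginal on the set. These marginals are consistent under taking subsets. They define a functional that is nonnegative on assignments to at most $D$ edges and vanishes on those that violate (C4).

*The model.* For each $i<n$, independently choose a uniform bijection $\sigma_i$ from the $2k$ grids of level $i$ to the $k$ slots of level $i+1$ together with $k$ dummy slots. Let $\sigma=(\sigma_i)_i$.

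Labels at level 0 are zero. If $\sigma_i$ sends $(v,c)$ to a real slot, that slot receives $\lambda_v$ with coordinate $i+1$ set to $c$. At level $n$, put $o_l=1$ exactly when the label falsifies some clause of index at least $l$. Since $\varphi$ is unsatisfiable, (C3) holds.

Let $\mu_\sigma$ be the tensor product of evaluation at these bits $o_l$, the torus functional, and one functional per grid. A grid uses $\nu^p$ if it is sent to the real slot $p$, and $\nu^\emptyset$ if it is sent to a dummy. Part (a) follows from Lemma A.1(a) and (b).

*Positivity.* Each label and each bit $o_l$ is determined by following $\sigma^{-1}$ back from a real slot. Reveal these preimages for all such variables in $\rho$, and condition on the answers. This reveals at most $D$ real slots per level, and the rest of each bijection remains uniform. It suffices to prove (b) under this conditioning.

Now $\mu_\sigma(\rho)$ is a nonnegative constant times a product over the unrevealed grids that $\rho$ touches. Call such a grid *negative* if $\nu^\emptyset$ is negative on its part of $\rho$. There are at most $D$ negative grids. For a set $A$ of them, sum the absolute value of the product over all ways to send the touched unrevealed grids to free slots so that exactly $A$, among the negative grids, goes to dummies. Call this sum $S_A$.

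Let $j\in A$, and fix the slots of all the other touched grids. Grid $j$ has at most $k$ available dummies, and at most $2D$ real slots are unavailable to it. Lemma A.1(c) gives $S_A\le S_{A\setminus\{j\}}/(2D)$. Hence

$$\sum_{A\ne\emptyset}S_A\le\left(\left(1+\tfrac1{2D}\right)^D-1\right)S_\emptyset\le\tfrac23S_\emptyset.$$

All products counted in $S_\emptyset$ are nonnegative. The signed sum is therefore at least $\frac13S_\emptyset$, while the absolute sum is at most $\frac53S_\emptyset$. ∎

The lifting lemma needs three ingredients. The first removes the dependence on the magnitude of the weights. It is a scalar version of the reweighting of Cohen et al. (2015).

**Lemma A.2 (flattening).** For every finite set $\mathcal H$ of nonnegative functions on $Y$ and every $K>0$, there is $\omega:Y\to[0,1]$ such that $\Pr[\omega<1]\le|\mathcal H|/K$ and $\omega b\le K\,\mathbb E[\omega b]$ pointwise for all $b\in\mathcal H$.

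*Proof.* For $\zeta>0$, maximize $\mathbb E\omega$ over $\omega\in[0,1]^Y$ subject to $\omega b\le K\mathbb E[\omega b]+\zeta$ for all $b\in\mathcal H$. If $\omega(y)<1$, some constraint is tight at $y$, since otherwise we could increase $\omega(y)$. By Markov's inequality, each $b$ is tight on a set of measure at most $1/K$. Let $\zeta\to0$ along a subsequence on which $\omega$ converges and the set $\{\omega<1\}$ is constant. ∎

The second ingredient removes high-degree terms exactly. It is a quantitative form of the rank method of Razborov (1990) and Pitassi & Robere (2018). Let $\mathcal B$ be the set of bit variables. For $r\in[m]^{\mathcal B}$ and $S\subseteq\mathcal B$, put $\chi_{r,S}(y)=\prod_{v\in S}(-1)^{y_{v,r_v}}$.

**Lemma A.3 (exact low degree).** Let $\mathcal V$ be a linear space of functions of the bit cells. There are functions $\eta_r$ of these cells such that

$$\mathbb E[(1-\eta_r)\,b\,\chi_{r,S}]=0\quad\text{for all }r,\ b\in\mathcal V\text{ and }|S|>n^9,$$

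and $\mathbb E_r\|\eta_r\|_2^2\le\dim\mathcal V\cdot(N/m)^{n^9}$.

*Proof.* Let $U$ be the span of all functions $b\,\chi_{r,\mathcal B\setminus S}$, over all $r$, all $b\in\mathcal V$ and all $|S|>n^9$. Then

$$\dim U\le\dim\mathcal V\sum_{j>n^9}N^jm^{|\mathcal B|-j}\le\dim\mathcal V\cdot m^{|\mathcal B|}(N/m)^{n^9}.$$

Let $\Pi$ be the orthogonal projection onto $U$, and put $\eta_r=\chi_{r,\mathcal B}\cdot\Pi\chi_{r,\mathcal B}$. The $m^{|\mathcal B|}$ functions $\chi_{r,\mathcal B}$ are orthonormal, so $\sum_r\|\eta_r\|_2^2\le\dim U$. Moreover,

$$\mathbb E[(1-\eta_r)\,b\,\chi_{r,S}]=\langle\chi_{r,\mathcal B}-\Pi\chi_{r,\mathcal B},\ b\,\chi_{r,\mathcal B\setminus S}\rangle=0.\qquad∎$$

The third ingredient uses the offsets. Fix values $\lambda_v\in\{0,1\}^n$ for the labels, and define

$$\psi_v(x,y)=\begin{cases}(n+1)^n\,1[y_{v,r_v}=\lambda_v+a_v]-1&\text{if }v\text{ is a label,}\\(-1)^{y_{v,r_v}}&\text{if }v\text{ is a bit.}\end{cases}$$

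**Lemma A.4 (moments).** Let $Z$ be dense with kernel $I$, let $J$ be disjoint from $I$, and let $q\ge2$. The function $\Psi_J(y)=\mathbb E_{x\in Z}\prod_{v\in J}\psi_v(x,y)$ satisfies $\|\Psi_J\|_q\le(8n\sqrt{q/m})^{|J|}$.

*Proof.* Write $\Psi_J=\sum_{r\in[m]^J}F_r$, where

$$F_r=\sum_a\Pr_{x\in Z}[x_J=(r,a)]\prod_{v\in J}\psi_v.$$

The function $F_r$ depends only on the cells $y_{v,r_v}$ with $v\in J$, and it has mean zero in each of them. A given label cell matches at most one offset, so

$$\frac{n}{m\,n^n}\sum_{a_v}|\psi_v|\le\frac nm\cdot\frac{(n+1)^n+n^n}{n^n}\le\frac{4n}m.$$

For a bit, the corresponding factor is $n/m$. Density therefore gives $|F_r|\le(4n/m)^{|J|}$.

Suppose $m$ random variables $H_i$ are independent and centered, conditionally on some other variables. Symmetrization, Khintchine's inequality and Minkowski's inequality give

$$\Big\|\sum_iH_i\Big\|_q\le2\sqrt q\,\Big\|\sum_iH_i^2\Big\|_{q/2}^{1/2}\le2\sqrt{qm}\,\max_i\|H_i\|_q.$$

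Apply this to the sum over $r_v$ for each $v\in J$ in turn, conditioning on the cells of all the other variables. ∎

**Proof of Lemma 4.6.**

*Construction.* Let $q=3n^8$. Apply Lemma A.2 with $K=2^q$ to all functions $b1_P$, where $b\in\mathcal F$ and $P$ is a cylinder that fixes at most $n^6$ cells. There are at most $2^{2n^8}$ such functions, so $\Pr[\omega<1]\le2^{-n^8}$. Moreover,

$$\omega b\le2^q\,\mathbb E[\omega b\mid P]\quad\text{on }P.\tag{5}$$

For each setting of all the label cells, apply Lemma A.3 to the span of the functions $\omega b$, $b\in\mathcal F$, viewed as functions of the bit cells. This defines $\eta_r$ on all of $Y$. For a placement $x$ whose bit variables use the cells $r$, and for $b\in\operatorname{span}\mathcal F$, put

$$\Phi_{x,\sigma}b(u)=\mathbb E\big[(1-\eta_r)\,\omega b\ \big|\ x\text{ reads the labels }\lambda(\sigma)\text{ and the bits }u\text{ from }y\big].$$

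The condition on the labels involves only label cells. By Lemma A.3, all Fourier coefficients of $\Phi_{x,\sigma}b$ above degree $n^9$ vanish. We can therefore define

$$\Lambda_x(b)=\mathbb E_\sigma\,\mu_\sigma(\Phi_{x,\sigma}b).$$

*Part (a).* Here $\Phi_{x,\sigma}b(u)$ vanishes unless $(\lambda(\sigma),u)$ violates the constraint that forbids the pattern. It thus equals its own product with the indicator of that violation. This product is a linear combination of indicators of violating assignments to at most $n^9+5\le D$ variables. Lemma 4.5(a) gives $\Lambda_x(b)=0$.

*Part (b).* Fix $Z$ with kernel $I$, and fix $b\in\mathcal F$. Split according to the assignment $\rho$ to $I$, and expand in the characters $\chi_S(u)=(-1)^{\sum_{v\in S}u_v}$ of the remaining bits. For $x\in Z$ this gives

$$\Lambda_x(b)=\sum_\rho\ \sum_{S\subseteq\mathcal B\setminus I,\ |S|\le n^9}\mathbb E_\sigma\big[\mu_\sigma(\rho,S)\,c_{\rho,S}(x,\sigma)\big].\tag{6}$$

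Here $\mu_\sigma(\rho,S)=\sum_{\rho'\in\{0,1\}^S}\chi_S(\rho')\,\mu_\sigma(\rho\cup\rho')$, and

$$c_{\rho,S}(x,\sigma)=\mathbb E\Big[(1-\eta_r)\,\omega b\,\chi_{r,S}\prod_{\text{labels }v\notin I}(1+\psi_v)\ \Big|\ P_\rho\Big],$$

with $\psi_v$ defined from $\lambda(\sigma)$. Since $|I|+|S|\le D$, Lemma 4.5(b) gives

$$\mathbb E_\sigma|\mu_\sigma(\rho,S)|\le5\sum_{\rho'}\mu(\rho\cup\rho')=5\mu(\rho).\tag{7}$$

Put $M_\rho=\mathbb E[\omega b\mid P_\rho]$. We show that, after averaging over $x\in Z$, each $\rho$ contributes $(1+o(1))\mu(\rho)M_\rho$ to (6), uniformly in $\rho$, $b$ and $Z$. We treat the two terms of $1-\eta_r$ separately.

For the term 1, expand the product over labels and average over $x$. This yields

$$\sum_J\mathbb E[\omega b\,\Psi_{J\cup S}\mid P_\rho],$$

where $J$ ranges over sets of labels outside $I$. The choice $J=S=\emptyset$ contributes exactly $\mu(\rho)M_\rho$ to (6). Every other $\Psi_{J\cup S}$ is independent of $P_\rho$. Hölder's inequality, (5) and Lemma A.4 give

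$$\big|\mathbb E[\omega b\,\Psi_{J\cup S}\mid P_\rho]\big|\le(2^q)^{1/q}M_\rho\|\Psi_{J\cup S}\|_q\le2M_\rho\,\delta^{|J\cup S|},$$

where $\delta=8n\sqrt{q/m}\le8N^{-3/2}$. By (7), the total contribution of these terms has absolute value at most

$$10\big((1+\delta)^N-1\big)\mu(\rho)M_\rho=o(1)\,\mu(\rho)M_\rho.$$

For the term $\eta_r$, let

$$\epsilon(x,\sigma)=\mathbb E\big[|\eta_r|\ \big|\ x\text{ reads the labels }\lambda(\sigma)\big].$$

Lemma A.3 applies to every setting of the label cells, and $r$ is independent of the label part of a uniform placement. Hence $\mathbb E_{x\in X}\epsilon(x,\sigma)\le2^{n^6}N^{-2n^9}$ for every $\sigma$. Restricting to $Z$ increases this average by a factor of at most $2^{2n^8}$.

Only those $\sigma$ for which $\lambda(\sigma)$ agrees with $\rho$ contribute to (6). For them, conditioning on $P_\rho$ fixes at most $n^6$ further bits. By (5), the $\eta_r$ part of $c_{\rho,S}$ has absolute value at most $2^q\,2^{n^6}M_\rho\,\epsilon(x,\sigma)$. There are at most $(N+1)^{n^9}$ sets $S$. By (7), the total contribution has absolute value at most

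$$5\cdot2^{5n^8+2n^6}\left(\frac{N+1}{N^2}\right)^{n^9}\mu(\rho)M_\rho=o(1)\,\mu(\rho)M_\rho.$$

Summing over $\rho$ proves (b). ∎
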